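\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\co}{\operatorname{co}}

\title[Multi-Mode POD-Greedy Algorithms]{Convergence of Multi-Mode POD-Greedy Algorithms via the Entropy of the Trajectory Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li and Wang bounded the error of the weak POD-Greedy method with $n$ iterations, $m$ modes per iteration and $J$ time steps by the $mn$-th entropy number of the convex hull of the snapshots. Their bound contains $\sqrt{J+1}$ and POD eigenvalue ratios that are not known a priori. We prove an estimate that also uses the entropy of the set of whole trajectories. Up to an absolute constant, it implies their bound with a gain of $\sqrt m$. For greedy thresholds bounded below, it removes both the ratios and $\sqrt{J+1}$ in exchange for terms involving the trajectory entropy. When the two entropy sequences decay with orders $\alpha+\frac12$ and $\beta+\frac12$, where $0<\alpha\le\beta$ and $\beta\ne\frac12$, we determine the order of the worst-case error for all $n$, $J$ and $m\le J+1$. For parabolic equations whose uniformly elliptic coefficient is affine in finitely many parameters, only a logarithmic factor remains once $n$ is polylogarithmic in the inverse accuracy.
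\end{abstract}

\maketitle

\noindent\textbf{Keywords:} reduced basis method, POD-Greedy method, multiple POD modes, entropy number, Kolmogorov width

\medskip
\noindent\textbf{MSC codes:} 41A46, 41A65, 65J05, 65M12

\section{Introduction}
Reduced basis methods replace a parametric Partial Differential Equation (PDE) by a small model posed on a subspace built from high-fidelity solutions (see \cite{CD}). For evolution problems, the usual construction is the POD-Greedy method of Haasdonk and Ohlberger \cite{HO}. Each iteration computes one badly approximated trajectory, applies the Proper Orthogonal Decomposition (POD) to its projection error, and keeps the $m$ leading modes. Thus $n$ high-fidelity solves produce a space of dimension up to $N=mn$. Taking $m$ large is worthwhile if the error is then governed by $N$ rather than by $n$.

For stationary problems, greedy errors were compared with Kolmogorov widths in \cite{Binev,DPW}, with entropy numbers in \cite{LS}, and with geometric means of singular values in \cite{Gilles}. Haasdonk \cite{Haasdonk} obtained width-based rates for the POD-Greedy method with $m=1$. The closest work to ours is that of Li and Wang \cite[Theorem 3.2]{LW}. Up to an absolute constant, their bound on the error $\sigma_n$ reads
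\begin{equation}\label{LW}
\sigma_n\lesssim\Big(\prod_{i=1}^n\gamma_i\sqrt{\theta_i}\Big)^{-\frac1n}\sqrt{(J+1)T}\,\sqrt{mn}\;\varepsilon_{mn}(\co(\M)).
\end{equation}
Here $\M$ is the set of snapshots, $J$ is the number of time steps in $[0,T]$, $\gamma_i$ is the greedy threshold, and $\theta_i$ is the ratio of the $m$-th to the first POD eigenvalue at iteration $i$. The ratios $\theta_i$ are available only after the computation and may be arbitrarily small, and the bound deteriorates as the time grid is refined. Related analyses also place conditions on the POD step. The batch method with POD in \cite{RUV} keeps only modes above a relative threshold, which enters the constants, and \cite{BG} assumes that sufficiently many modes are retained.

We improve \eqref{LW} by using the set $\M_T$ of whole trajectories along with $\M$. The algorithm is unchanged. Our main result, Theorem \ref{thm:main}, implies \eqref{LW} with $\sqrt{mn}$ replaced by $\sqrt n$. If $\gamma_i\ge\gamma>0$, it also gives, for every $1\le k\le n$ and with an absolute constant,
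\begin{equation}\label{intro}
\begin{aligned}
\gamma\sigma_n\lesssim{}&\sqrt{kT}\,\sqrt{mn}\;\varepsilon_{mn}(\co(\M))\\
&+\sum_{j=k+1}^n\varepsilon_j(\co(\M_T))+\sqrt n\,\varepsilon_{\lfloor\gamma^2n/64\rfloor}(\co(\M_T)).
\end{aligned}
\end{equation}
No eigenvalue ratio appears, and a free integer $k$ takes the place of $J+1$. The second line measures only the dependence of the solution on the parameter, so it can be small for solutions that are rough in time.

We also prove matching lower bounds. Suppose that the entropy numbers of $\co(\M)$ and $\co(\M_T)$ decay with orders $\alpha+\frac12$ and $\beta+\frac12$, where $0<\alpha\le\beta$ and $\beta\neq\frac12$. For a fixed threshold, Theorem \ref{thm:rates} gives the exact order of the worst-case error in $n$, $J$ and $m\le J+1$ simultaneously. For the affine parabolic problem of Section \ref{sec:example} with $d$ parameters, the assumption on $\co(\M)$ alone yields
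\[
\sigma_n\lesssim N^{-\alpha}(\log N)^{\frac{d\alpha}{2\alpha+1}}\qquad\text{once }n\ge C(\log N)^{d+1},
\]
uniformly in $m$, $J$ and the spatial mesh. In this situation a polylogarithmic number of high-fidelity solves is enough. As in \cite{Haasdonk,LW}, all results concern the projection error under the weak greedy criterion. The lower bounds use abstract sets of trajectories in $\ell^2$.

Section \ref{sec:method} describes the method. Section \ref{sec:entropy} contains the entropy estimate and the sharp algebraic rates. Section \ref{sec:width} treats trajectory manifolds with rapidly decaying widths and the parabolic problem.

\section{Weak POD-Greedy Method}\label{sec:method}
Fix a real Hilbert space $V$, a final time $T>0$ and an integer $J\ge1$. Put
\[
\tau=T/J,\qquad t_j=j\tau,\qquad R=J+1,\qquad T_\tau=R\tau\le2T.
\]
A trajectory $u=(u^0,\dots,u^J)$ is an element of the Hilbert space $V_T=V^{R}$ with norm $\|u\|_{V_T}^2=\tau\sum_{j=0}^J\|u^j\|^2$. Let $\M_T\subset V_T$ be nonempty and compact, and let
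\[
\M=\{u^j:u\in\M_T,\ 0\le j\le J\}\subset V.
\]
We write $P_W$ for the orthogonal projection onto a subspace $W$. The singular values of a finite-rank operator $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, continued by zeros. Its Frobenius and nuclear norms are $\|A\|_F$ and $\|A\|_*$.

\subsection{Example}\label{sec:example}
Let $\Omega$ be a bounded domain and let $V$ be $H_0^1(\Omega)$ or a finite element subspace, normed by $\|\nabla v\|_{L^2(\Omega)}$. The implicit Euler scheme for $\partial_tu-\nabla\cdot(\kappa_\mu\nabla u)=f$ is
\begin{equation}\label{pde}
\Big(\frac{u_\mu^j-u_\mu^{j-1}}\tau,v\Big)+(\kappa_\mu(t_j)\nabla u_\mu^j,\nabla v)=(f(t_j),v),\quad v\in V,\ 1\le j\le J.
\end{equation}
Here $(\cdot,\cdot)$ is the $L^2(\Omega)$ inner product, and the data $u_\mu^0\in V$ and $f(t_j)\in L^2(\Omega)$ are independent of $\mu$. We assume that $\mu$ ranges over a compact set $\mathcal P\subset[-1,1]^d$ and that
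\begin{equation}\label{affine}
\kappa_\mu=\bar\kappa+\sum_{l=1}^d\mu_l\phi_l,\qquad 0<\kappa_-\le\bar\kappa\le\kappa_+,\qquad\sum_{l=1}^d|\phi_l|\le\varrho\bar\kappa,
\end{equation}
with constants $\kappa_\pm$ and $0<\varrho<1$. The functions $\bar\kappa(t_j),\phi_l(t_j)\in L^\infty(\Omega)$ may vary arbitrarily from one time level to the next. In this example $\M_T=\{u_\mu:\mu\in\mathcal P\}$. After an affine change of parameter, the test problem in \cite[Section 5.1]{LW} has this form with $d=1$ and $\varrho=1/3$.

\subsection{POD-Greedy Method}
The snapshot operator of $u\in V_T$ is
\[
U:\mathbb R^R\to V,\qquad U\psi=\sqrt\tau\sum_{j=0}^J\psi_ju^j.
\]
It depends linearly on $u$ and satisfies $\|U\|_F=\|u\|_{V_T}$. The POD modes of $u$ are orthonormal eigenvectors of the correlation operator $C_u=UU^*$.

\begin{algo}[Weak POD-Greedy method \cite{HO,LW}]\label{alg}
Let $m\ge1$, $\gamma_i\in(0,1]$ and $V_0=\{0\}$. Write $V_{T,i}=(V_i)^R$ and
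\[
\sigma_i=\sup_{u\in\M_T}\|u-P_{V_{T,i-1}}u\|_{V_T}.
\]
For $i=1,2,\dots$, perform the following steps.
\begin{enumerate}
\item Choose $u_i\in\M_T$ whose residual $r_i=u_i-P_{V_{T,i-1}}u_i$ satisfies $\|r_i\|_{V_T}\ge\gamma_i\sigma_i$.
\item Let $\lambda_i^1\ge\lambda_i^2\ge\cdots$ be the eigenvalues of $C_{r_i}$, continued by zeros, with POD modes $f_i^1,f_i^2,\dots$.
\item Set $V_i=V_{i-1}\oplus\operatorname{span}\{f_i^l:l\le m,\ \lambda_i^l>0\}$.
\end{enumerate}
\end{algo}
The errors $\sigma_i$ do not increase with $i$. When $\sigma_i>0$, we put $\theta_i=\lambda_i^m/\lambda_i^1$.

\subsection{Properties of the POD-Greedy Method}
Let $U_i$ be the snapshot operator of $u_i$. The largest POD truncation error of a single trajectory is
\[
\omega_q=\sup_{u\in\M_T}\Big(\sum_{l>q}s_l(U)^2\Big)^{1/2},\qquad q\ge1.
\]
In particular $\omega_R=0$. The following facts are standard. The third is the triangular structure used in \cite{Haasdonk,LW}.

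\begin{lemma}\label{lem:pod}
Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] $\sum_{l\le R}\lambda_i^l=\|r_i\|_{V_T}^2$ and $\sum_{l>q}\lambda_i^l\le\omega_q^2$.
\item[(ii)] The trajectories $w_i=(P_{V_{T,i}}-P_{V_{T,i-1}})u_i$ are mutually orthogonal, and $\langle u_i,w_i\rangle_{V_T}=\|w_i\|_{V_T}^2=\sum_{l\le m}\lambda_i^l$.
\item[(iii)] If $\lambda_i^l>0$, there is a unit vector $\psi_i^l\in\mathbb R^R$ with $U_i\psi_i^l-(\lambda_i^l)^{1/2}f_i^l\in V_{i-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The snapshot operator of $r_i$ is $U_i-P_{V_{i-1}}U_i$. Its singular values are $(\lambda_i^l)^{1/2}$, and they do not exceed those of $U_i$. This gives (i), and its right singular vectors give (iii). Finally, $w_i$ belongs to $V_{T,i}\ominus V_{T,i-1}$ and is the projection of $r_i$ onto the retained modes, which gives (ii).
\end{proof}

\section{Entropy-Based Convergence Estimate}\label{sec:entropy}
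We write $A\lesssim B$ if $A\le CB$, and $A\eqsim B$ if also $B\lesssim A$. The constant $C$ never depends on $n$, $m$, $J$, $T$ or $\M_T$.

\subsection{Entropy Numbers and Convergence Analysis}
Let $K$ be a compact subset of a Hilbert space, and let $\co(K)$ be its closed symmetric convex hull. For $j\ge0$, the entropy number $\varepsilon_j(K)$ is the infimum of the radii for which $2^j$ balls cover $K$. The Kolmogorov width is $d_j(K)=\inf_{\dim W\le j}\sup_{x\in K}\|x-P_Wx\|$. We abbreviate
\begin{gather*}
a_j=\sqrt{T_\tau}\,\varepsilon_j(\co(\M)),\qquad b_j=\varepsilon_j(\co(\M_T))\qquad(j\ge0),\\
\hat b_j=\min\{b_j,d_{j-1}(\M_T)\}\qquad(j\ge1).
\end{gather*}
Thus $a_j$ is measured in $V$, while $b_j$ and $\hat b_j$ are measured in $V_T$. We start with a form of the classical volume comparison for ellipsoids (cf.~\cite{CS}).

\begin{lemma}\label{lem:vol}
Suppose that a linear map $A$ sends the unit ball of a Euclidean space into $K$. Then for integers $p\ge0$, $q\ge1$ and real $\xi\ge0$,
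\[
\prod_{j=1}^q(s_j(A)+\xi)\le2^p(\varepsilon_p(K)+\xi)^q.
\]
In particular, $s_q(A)\le2\varepsilon_q(K)$.
\end{lemma}
\begin{proof}
Factors with $s_j(A)=0$ are at most $\varepsilon_p(K)+\xi$, so we may assume $q\le\operatorname{rank}A$. Cover $K$ by $2^p$ balls of radius $\varepsilon>\varepsilon_p(K)$, and project onto the span of the first $q$ left singular vectors. The projected balls cover the ellipsoid with semi-axes $s_j(A)$. After their radii are increased by $\xi$, they cover the ellipsoid with semi-axes $s_j(A)+\xi$. Compare volumes and let $\varepsilon\downarrow\varepsilon_p(K)$.
\end{proof}

One consequence, which is the width-entropy comparison of \cite{LS} up to the constant, is
\begin{equation}\label{omega}
\omega_q\le\sqrt{T_\tau}\,d_q(\M)\le2\sqrt q\,a_q.
\end{equation}
The first inequality is the optimality of the POD. For the second, choose $x_1,\dots,x_q\in\M$, each at distance at least $d_q(\M)$ from the span of its predecessors. The product of these distances equals the product of the singular values of $c\mapsto\sum c_ix_i$. This map sends the unit ball into $\sqrt q\co(\M)$, so Lemma \ref{lem:vol} applies with $p=q$ and $\xi=0$.

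Now let $I$ be any set of $\nu\ge1$ iterations. We arrange the trajectories selected in these iterations into two operators:
\begin{align*}
X&:\mathbb R^I\to V_T,& Xc&=\nu^{-1/2}\sum_{i\in I}c(i)u_i,\\
S&:(\mathbb R^R)^I\to V,& S(\psi_i)_{i\in I}&=\nu^{-1/2}\sum_{i\in I}U_i\psi_i.
\end{align*}
By the Cauchy--Schwarz inequality, they map the unit balls into $\co(\M_T)$ and $\sqrt{T_\tau}\co(\M)$, respectively. The number $s_j(X)$ is the $(j-1)$-th width of the image of the unit ball, and $d_{j-1}(\co(\M_T))=d_{j-1}(\M_T)$. Together with Lemma \ref{lem:vol}, this gives
\begin{equation}\label{sing}
s_j(X)\le2\hat b_j,\qquad s_j(S)\le2a_j.
\end{equation}
The next lemma bounds the retained POD eigenvalues by using both operators at once.

\begin{lemma}\label{lem:det}
Suppose that $\lambda_i^m>0$ for all $i\in I$, and let $D=m\nu$. For every integer $k\ge0$ and every $\xi>0$,
\begin{equation}\label{det}
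\Big(\prod_{i\in I}\prod_{l=1}^m\lambda_i^l\Big)^{\frac1{2D}}\le\Big(\prod_{j=1}^D(s_j(S)+\xi)\Big)^{\frac1D}\Big(\sqrt k+\frac1{\xi\sqrt D}\sum_{j>k}s_j(X)\Big).
\end{equation}
\end{lemma}
\begin{proof}
We may assume $k\le\nu$. Let $W$ be the span of the $D$ orthonormal modes $f_i^l$ with $i\in I$ and $l\le m$, and let $P=P_W$. Let $A:\mathbb R^D\to W$ have the columns $PU_i\psi_i^l$. By Lemma \ref{lem:pod}(iii), its matrix in the basis of modes is triangular with diagonal entries $(\lambda_i^l)^{1/2}$. The left side of \eqref{det} is therefore $|\det A|^{1/D}$.

Let $c_1,\dots,c_\nu$ be an orthonormal basis of right singular vectors of $X$, and let $Y_j=\nu^{-1/2}\sum_{i\in I}c_j(i)U_i$ be the snapshot operator of $Xc_j$. Since the matrix $(c_j(i))$ is orthogonal,
\begin{equation}\label{Y}
\|Y_j\|_F=s_j(X),\qquad U_i=\sqrt\nu\sum_{j=1}^\nu c_j(i)Y_j,\qquad\sum_{j=1}^\nu Y_jY_j^*=SS^*.
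\end{equation}
Let $\Psi_j:\mathbb R^D\to\mathbb R^R$ have the columns $\sqrt\nu\,c_j(i)\psi_i^l$. Then
\[
A=\sum_{j=1}^\nu PY_j\Psi_j,\qquad\|\Psi_j\|_F^2=m\nu=D.
\]

On $W$, define $H=PSS^*|_W$ and $G=H^{1/2}+\xi\,\mathrm{Id}$. By \eqref{Y}, the block row $Z=G^{-1}P[Y_1,\dots,Y_k]$ satisfies $ZZ^*\le G^{-1}HG^{-1}\le\mathrm{Id}$. Hence
\[
\Big\|G^{-1}\sum_{j\le k}PY_j\Psi_j\Big\|_*\le\sqrt D\,\Big\|G^{-1}\sum_{j\le k}PY_j\Psi_j\Big\|_F\le\sqrt D\,\Big(\sum_{j\le k}\|\Psi_j\|_F^2\Big)^{1/2}=D\sqrt k.
\]
For each $j>k$ we use instead
\[
\|G^{-1}PY_j\Psi_j\|_*\le\xi^{-1}\|Y_j\|_F\|\Psi_j\|_F=\xi^{-1}\sqrt D\,s_j(X).
\]
The arithmetic-geometric mean inequality for singular values now gives
\[
|\det(G^{-1}A)|^{1/D}\le\frac{\|G^{-1}A\|_*}D\le\sqrt k+\frac1{\xi\sqrt D}\sum_{j>k}s_j(X).
\]
Finally, $\det G=\prod_{j\le D}(s_j(PS)+\xi)\le\prod_{j\le D}(s_j(S)+\xi)$.
\end{proof}

A small value of $\lambda_i^m$ does not imply a small error when the first few modes carry most of the residual. Such iterations are handled by the following lemma. The selected trajectories are only partly contained in the reduced space, so the triangular argument of \cite{LS} is not available in $V_T$. We count singular values at each dyadic level of the error instead.

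\begin{lemma}\label{lem:bulk}
Let $\chi>0$, and suppose that $\sum_{l\le m}\lambda_i^l\ge\chi^2\sigma_i^2$ for all $i\in I$. Then for every integer $0\le p\le\chi^2\nu/16$,
\[
\min_{i\in I}\sigma_i\le4\chi^{-1}\sqrt\nu\,b_p.
\]
\end{lemma}
\begin{proof}
We may assume $\sigma:=\min_{i\in I}\sigma_i>0$. By Lemma \ref{lem:pod}(ii), the trajectories $g_i=w_i/\|w_i\|_{V_T}$, $i\in I$, are orthonormal and satisfy $\langle u_i,g_i\rangle_{V_T}\ge\chi\sigma_i$. Split $I$ into the sets
\[
I_z=\{i\in I:2^z\sigma\le\sigma_i<2^{z+1}\sigma\},\qquad z=0,1,\dots.
\]
Fix a nonempty $I_z$, and put $\nu_z=|I_z|$, $h=2^z\sigma$ and $B=(\langle g_j,u_i\rangle_{V_T})_{j,i\in I_z}$. If $i_0=\min I_z$, then every $g_j$ with $j\in I_z$ is orthogonal to $V_{T,i_0-1}$. By Bessel's inequality, each column of $B$ has norm at most $\sigma_{i_0}<2h$. Thus
\[
\operatorname{tr}B\ge\chi h\nu_z,\qquad\|B\|_F\le2h\sqrt{\nu_z}.
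\]
Let $q_z$ be the number of singular values of $B$ that are at least $\chi h/2$. Then
\[
\chi h\nu_z\le\|B\|_*\le\tfrac12\chi h\nu_z+2h\sqrt{q_z\nu_z},
\]
so $q_z\ge\chi^2\nu_z/16$.

Put $\rho_j=\sqrt\nu\,s_j(X)$ and $\zeta=\chi\sigma/4$. The matrix $B$ is a compression of $\sqrt\nu X$, so $s_j(B)\le\rho_j$. Summing over the levels gives
\[
\sum_{z\ge0}\#\{j:\rho_j\ge2^{z+1}\zeta\}\ge\frac{\chi^2\nu}{16}.
\]
Let $q\ge1$ be the number of indices with $\rho_j\ge2\zeta$. An index $j\le q$ is counted at most $\log_2(\rho_j/\zeta)$ times on the left, and no other index is counted. Combining this with Lemma \ref{lem:vol}, we obtain
\[
2^p\zeta^q\le2^{\chi^2\nu/16}\zeta^q\le\prod_{j=1}^q\rho_j\le2^p(\sqrt\nu\,b_p)^q.
\]
Hence $\zeta\le\sqrt\nu\,b_p$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $n\ge1$, $N=mn$ and
\[
E_n=\min_{0\le k\le n}\Big(\sqrt{kN}\,a_N+\sum_{j=k+1}^n\hat b_j\Big).
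\]
\begin{enumerate}
\item[(a)] If $\sigma_n>0$ and $\theta_1,\dots,\theta_n>0$, then
\[
\sigma_n\le8\Big(\prod_{i=1}^n\gamma_i\sqrt{\theta_i}\Big)^{-\frac1n}\sqrt{\frac{J+1}N}\,E_n.
\]
\item[(b)] Let $\gamma\in(0,1]$ and $n'\ge n$. If at least $n$ of the thresholds $\gamma_1,\dots,\gamma_{n'}$ are at least $\gamma$, then
\[
\sigma_{n'}\le\frac{32}\gamma\max\Big\{\inf_{q\ge1}\Big(\sqrt{\frac qN}\,E_n+\omega_q\Big),\ \sqrt n\,b_{\lfloor\gamma^2n/64\rfloor}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that the error to be estimated is positive. Then $\co(\M)$ contains a nontrivial segment, so $a_N>0$. Let $I$ be a set of $\nu\le n$ iterations with $\lambda_i^m>0$, and take $\xi=a_N$ in Lemma \ref{lem:det}. By Lemma \ref{lem:vol} with $p=N$, the first factor on the right of \eqref{det} is at most $2^{1+n/\nu}a_N$. Using \eqref{sing} and $m\nu\le N$, and minimizing over $k$, we get
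\begin{equation}\label{geo}
\Big(\prod_{i\in I}\prod_{l=1}^m\lambda_i^l\Big)^{\frac1{2m\nu}}\le2^{2+n/\nu}\frac{E_n}{\sqrt{m\nu}}.
\end{equation}
For (a), take $I=\{1,\dots,n\}$ and use $\lambda_i^l\ge\theta_i\lambda_i^1\ge\theta_i\gamma_i^2\sigma_n^2/(J+1)$ for $l\le m$.

For (b), fix $n$ iterations $i\le n'$ with $\gamma_i\ge\gamma$. Call such an iteration \emph{concentrated} if $\sum_{l\le m}\lambda_i^l\ge\frac12\|r_i\|_{V_T}^2$, and \emph{spread} otherwise. If at least $n/2$ of them are concentrated, Lemma \ref{lem:bulk} with $\chi=\gamma/\sqrt2$ gives
\begin{equation}\label{conc}
\gamma\sigma_{n'}\le4\sqrt{2n}\,b_{\lfloor\gamma^2n/64\rfloor}.
\end{equation}
Otherwise, the set $I$ of spread iterations has $\nu\ge n/2$ elements. For $i\in I$ we have $\lambda_i^m>0$, and Lemma \ref{lem:pod}(i) gives
\begin{equation}\label{spread}
\tfrac12\gamma^2\sigma_{n'}^2\le\sum_{l>m}\lambda_i^l\le q\lambda_i^m+\omega_q^2\qquad\text{for all }q\ge1.
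\end{equation}
By \eqref{geo}, some $i\in I$ satisfies $(\lambda_i^m)^{1/2}\le16\sqrt2\,E_n/\sqrt N$. Inserting this in \eqref{spread} proves (b).
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm:main}(a),
\begin{equation}\label{sqrtm}
\sigma_n\le8\Big(\prod_{i=1}^n\gamma_i\sqrt{\theta_i}\Big)^{-\frac1n}\sqrt{(J+1)T_\tau}\,\sqrt n\;\varepsilon_{mn}(\co(\M)).
\end{equation}
If $\gamma_1,\dots,\gamma_n\ge\gamma>0$, then, with no assumption on the $\theta_i$, for every $1\le k\le n$,
\begin{equation}\label{free}
\sigma_n\le\frac{96}\gamma\Big(\sqrt{kN}\,a_N+\sum_{j=k+1}^n\hat b_j+\sqrt n\,b_{\lfloor\gamma^2n/64\rfloor}\Big).
\end{equation}
\end{corollary}
\begin{proof}
For \eqref{sqrtm}, take $k=n$ in $E_n$. For \eqref{free}, take $n'=n$ and $q=N$ in Theorem \ref{thm:main}(b), and use \eqref{omega}.
\end{proof}

Estimate \eqref{sqrtm} improves \eqref{LW} by a factor of order $\sqrt m$, and \eqref{free} implies \eqref{intro}. In Theorem \ref{thm:main}(b), an iteration with a very small threshold is simply not counted, whereas it enlarges the product in \eqref{LW}.

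\subsection{Sharp Algebraic Rates}
We next consider compact sets with
\begin{equation}\label{class}
a_j\le(j+1)^{-\alpha-\frac12},\qquad b_j\le(j+1)^{-\beta-\frac12},\qquad j\ge0.
\end{equation}
Fix $\gamma\in(0,1]$ and $V=\ell^2$. Let $\mathcal E(n,m,J)$ be the supremum of $\sigma_n$ over all $\M_T$ satisfying \eqref{class} and all realizations of Algorithm \ref{alg} with $\gamma_i\equiv\gamma$. In this subsection, constants may depend on $\alpha$, $\beta$ and $\gamma$.

The lower bounds use a theorem of Sch\"utt \cite{Schutt}. It implies that, in the Euclidean norm, the $j$-th entropy number of the $\ell^1$ unit ball of $\mathbb R^D$ is at most $C(\log(1+D/j)/j)^{1/2}$ for $1\le j\le D$, and at most $C2^{-j/D}D^{-1/2}$ for $j\ge D$. Consequently, a set $K$ of $D$ orthogonal vectors of norm at most $\rho$ satisfies
\begin{equation}\label{schutt}
\varepsilon_j(\co(K))\le C(t)\,\rho\,D^t(j+1)^{-t-\frac12},\qquad j\ge0,\ t>0.
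\end{equation}
In the following example, all trajectories share a component that the method leaves untouched for $n$ iterations.

\begin{lemma}\label{lem:example}
Let $\alpha,\beta,\zeta>0$. Let $k,p,q$ be positive integers such that $m$ divides $p$, $kp\ge mn$ and $p,q\le R/2$. There is a set $\M_T$ of $k$ trajectories in $\ell^2$ with the following properties.
\begin{enumerate}
\item[(i)] Every realization with $\gamma_i\equiv1$ has $\sigma_n\ge\frac12\zeta\sqrt q$.
\item[(ii)] For all $j\ge0$,
\begin{align*}
a_j&\lesssim\zeta\big(\sqrt p\,(kp)^\alpha+q^{\alpha+\frac12}\big)(j+1)^{-\alpha-\frac12},\\
b_j&\lesssim\zeta\big(\sqrt p\,k^\beta+\sqrt q\big)(j+1)^{-\beta-\frac12}.
\end{align*}
\item[(iii)] $d_0(\M_T)\le\zeta\sqrt{p+q}$, $d_1(\M_T)\le\zeta\sqrt p$ and $d_k(\M_T)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take mutually orthogonal subspaces $F_0,\dots,F_k$ with orthonormal bases $(e_{i,l})_l$, where $\dim F_0=q$ and $\dim F_i=p$ for $i\ge1$. Among the $R$ time indices, choose pairwise disjoint sets $A_1,\dots,A_p$ and $B_1,\dots,B_q$ with
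\[
|A_l|=\lfloor R/(2p)\rfloor\ge R/(4p),\qquad|B_l|=\lfloor R/(2q)\rfloor\ge R/(4q).
\]
Define trajectories $y_0,\dots,y_k$ by
\[
y_0^j=\frac{\zeta\,e_{0,l}}{2\sqrt{\tau|B_l|}}\quad(j\in B_l),\qquad y_i^j=\frac{\zeta\,e_{i,l}}{\sqrt{\tau|A_l|}}\quad(j\in A_l,\ i\ge1),
\]
and by zero at all other times. Let $\M_T=\{y_0+y_i:1\le i\le k\}$. The correlation operator of $y_0+y_i$ is $\zeta^2P_{F_i}+\frac14\zeta^2P_{F_0}$.

We claim that for $t\le n$ the space $V_t$ has dimension $mt$ and is a sum of subspaces $W_i\subset F_i$, $1\le i\le k$, whose dimensions are multiples of $m$. This holds for $t=0$. Suppose it holds for some $t<n$. The residual of $y_0+y_i$ then has the correlation operator $\zeta^2P_{F_i\ominus W_i}+\frac14\zeta^2P_{F_0}$. Since $mt<kp$, a trajectory with the largest residual has $W_i\neq F_i$, and hence $\dim(F_i\ominus W_i)\ge m$. Its $m$ leading modes lie in $F_i\ominus W_i$, which proves the claim. In particular $F_0\perp V_{n-1}$, so $\sigma_n\ge\|y_0\|_{V_T}=\frac12\zeta\sqrt q$.

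Apart from zero, $\sqrt{T_\tau}\M$ consists of $kp$ orthogonal vectors of norm at most $2\zeta\sqrt p$ and $q$ orthogonal vectors of norm at most $\zeta\sqrt q$. Its symmetric convex hull lies in the sum of the hulls of these two families. Likewise, $\co(\M_T)\subset\co(\{y_0\})+\co(\{y_1,\dots,y_k\})$, where $y_1,\dots,y_k$ are orthogonal with norm $\zeta\sqrt p$. Now (ii) follows from \eqref{schutt} and $\varepsilon_{2j}(K+K')\le\varepsilon_j(K)+\varepsilon_j(K')$. For (iii), use the subspaces $\{0\}$, $\operatorname{span}\{y_0\}$ and $\operatorname{span}\M_T$.
\end{proof}

\begin{theorem}\label{thm:rates}
Let $0<\alpha\le\beta$ and $\beta\ne\frac12$. For all $n,J\ge1$ and $1\le m\le J+1$,
\begin{equation}\label{rate}
\mathcal E(n,m,J)\eqsim n^{-\beta}+\min\big\{\sqrt{J+1}\,\eta,\ \eta^{\frac{2\alpha}{2\alpha+1}}\big\},
\end{equation}
where $N=mn$ and, with $p$ a real variable,
\[
\eta=\max_{m\le p\le\min\{N,J+1\}}p^{-\frac12}\min\big\{N^{-\alpha},(p/N)^\beta\big\}.
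\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} We use the two cases in the proof of Theorem \ref{thm:main}(b), with $n'=n$. In the first case, \eqref{conc} gives $\sigma_n\lesssim n^{-\beta}$. In the second, let $I$ be the set of $\nu\ge n/2$ spread iterations. It suffices to prove
\begin{equation}\label{goal}
\min_{i\in I}(\lambda_i^m)^{1/2}\lesssim\eta.
\end{equation}
Indeed, \eqref{spread} then gives $\sigma_n\lesssim\sqrt q\,\eta+\omega_q$ for all $q$. We have $\omega_R=0$, $\eta\le1$ and, by \eqref{omega}, $\omega_q\le2q^{-\alpha}$. The choices $q=R$ and $q=\lceil\eta^{-2/(2\alpha+1)}\rceil$ therefore give the two entries of the minimum in \eqref{rate}.

By \eqref{sing}, $s_j(S)\le2j^{-\alpha-1/2}$. A second bound comes from \eqref{Y}. Each $Y_lY_l^*$ has rank at most $R$ and trace $s_l(X)^2\le4l^{-2\beta-1}$. Hence, for every integer $t\ge0$,
\[
\sum_{l>tR}s_l(S)^2\le\sum_{l>t}s_l(X)^2\lesssim(t+1)^{-2\beta}.
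\]
For $t=\lfloor j/(2R)\rfloor$ the left side is at least $\frac j2s_j(S)^2$, so $s_j(S)\lesssim j^{-1/2}(R/j)^\beta$. Put
\[
h=\min\{N^{-\alpha},(R/N)^\beta\},\qquad\xi=h/\sqrt N.
\]
Since $\alpha\le\beta$, the two bounds give $s_j(S)+\xi\lesssim\xi(N/j)^{\beta+1/2}$ for $j\le N$. With $D=m\nu\ge N/2$, the geometric mean of $N/j$ over $j\le D$ is at most $\mathrm eN/D\le2\mathrm e$. Lemma \ref{lem:det} thus yields
\begin{equation}\label{ksum}
\sqrt N\min_{i\in I}(\lambda_i^m)^{1/2}\lesssim\sqrt k\,h+\sum_{j=k+1}^nj^{-\beta-\frac12},\qquad0\le k\le n.
\end{equation}

Choose $k=\min\{n,\lfloor h^{-1/\beta}\rfloor\}\ge1$, and let $Q=\max_{1\le x\le n}\sqrt x\min\{h,x^{-\beta}\}$. Then $\sqrt k\,h\le Q$, and $j^{1/2-\beta}\le Q$ for $k<j\le n$. If the sum in \eqref{ksum} is nonempty, it is $\lesssim(k+1)^{1/2-\beta}$ for $\beta>\frac12$ and $\lesssim n^{1/2-\beta}$ for $\beta<\frac12$. The right side of \eqref{ksum} is therefore $\lesssim Q$. Substituting $p=N/x$, we find
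\[
\frac Q{\sqrt N}=\max_{m\le p\le N}p^{-\frac12}\min\big\{N^{-\alpha},(R/N)^\beta,(p/N)^\beta\big\}=\eta,
\]
because $R\ge m$ and the maximized function decreases for $p\ge R$. This proves \eqref{goal}.

\emph{Lower bound.} A realization with $\gamma_i\equiv1$ is admissible for every $\gamma$. By scaling, it is enough to satisfy \eqref{class} up to constant factors.

First take the $n$ trajectories that are constant in time with values $n^{-\beta}T_\tau^{-1/2}e_i$, where $e_1,\dots,e_n$ are orthonormal. By \eqref{schutt} and $\alpha\le\beta$, they satisfy \eqref{class} up to a constant. Each iteration resolves exactly one of them, so $\mathcal E\gtrsim n^{-\beta}$. If $R<2m$, this finishes the proof, since then $\sqrt R\,\eta\le\sqrt2\,(2/n)^\beta$.

Let $R\ge2m$, and let $p_*$ attain the maximum that defines $\eta$. Apply Lemma \ref{lem:example} with $\zeta=\eta$ and
\[
p=m\max\Big\{1,\Big\lfloor\frac{p_*}{2m}\Big\rfloor\Big\},\quad k=\Big\lceil\frac Np\Big\rceil,\quad q=\Big\lfloor\min\Big\{\frac R2,\eta^{-\frac2{2\alpha+1}}\Big\}\Big\rfloor.
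\]
Here $p_*/4\le p\le\min\{p_*,R/2\}$, $N\le kp\le2N$, $k\le8N/p_*$ and $q\ge1$. Moreover,
\[
\eta\sqrt p\le\min\{N^{-\alpha},(p_*/N)^\beta\},\qquad\eta\sqrt q\le\eta\,q^{\alpha+\frac12}\le1.
\]
Part (ii) of the lemma gives \eqref{class} up to a constant. Part (i) gives $\mathcal E\gtrsim\eta\sqrt q\gtrsim\min\{\sqrt R\,\eta,\eta^{2\alpha/(2\alpha+1)}\}$.
\end{proof}

For instance, suppose in addition that $\beta>\frac12$, $J+1\ge N$ and $n\ge N^{\alpha/\beta}$. The maximum defining $\eta$ is then attained at $p=N^{1-\alpha/\beta}$, and
\[
\mathcal E(n,m,J)\eqsim N^{-\alpha+\frac{\alpha^2}{(2\alpha+1)\beta}}.
\]
The right side depends on $m$ and $n$ only through $N$. Thus about $N^{\alpha/\beta}$ multi-mode iterations reach the same worst-case accuracy as $N$ single-mode iterations.

The time-independent example also shows why trajectory terms are needed in \eqref{free}. For that set, Sch\"utt's bound gives $\sqrt n\,a_N\lesssim2^{-m}\sigma_n$. An estimate by $\sqrt n\,a_N$ alone that omits the ratios $\theta_i$ must therefore have a constant exponential in $m$.

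\section{Width-Based Convergence and Parabolic Problems}\label{sec:width}
In this section $\gamma_i\ge\gamma>0$ for all $i$, and we assume
\begin{equation}\label{exp}
d_j(\M_T)\le M\exp(-cj^{1/d}),\qquad j\ge0,
\end{equation}
for some $M,c>0$ and an integer $d\ge1$. Constants may depend on $c$, $d$, $\gamma$ and, where it occurs, $\alpha$.

\begin{theorem}\label{thm:log}
There are constants $C_0$ and $C_1$ with the following properties.
\begin{enumerate}
\item[(a)] If \eqref{exp} holds, $L\ge1$ and $n\ge C_0L^{d+1}$, then
\[
\sigma_n\lesssim L^{d/2}\sqrt{Tmn}\;\varepsilon_{mn}(\co(\M))+M\mathrm e^{-L}.
\]
\item[(b)] Suppose that \eqref{exp} holds and that $a_j\le M(j+1)^{-\alpha-1/2}$ for some $\alpha>0$ and all $j\ge0$. If $N=mn\ge2$ and $n\ge C_1(\log N)^{d+1}$, then
\begin{equation}\label{lograte}
\sigma_n\lesssim MN^{-\alpha}(\log N)^{\frac{d\alpha}{2\alpha+1}}.
\end{equation}
\item[(c)] For $m,n$ as in (b) and $J+1\ge2N$, there is a set of trajectories in $\ell^2$ that satisfies the assumptions of (b) and for which every realization with $\gamma_i\equiv1$ satisfies the reverse of \eqref{lograte}.
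\end{enumerate}
\end{theorem}
\begin{proof}
Let $t\ge1$ be an integer. By \eqref{exp}, $\co(\M_T)$ lies within distance $2M\mathrm e^{-ct}$ of a ball of radius $M$ in a subspace of dimension at most $t^d$. That ball is covered by at most $(3\mathrm e^{ct})^{t^d}$ balls of radius $M\mathrm e^{-ct}$. It follows that $b_j\lesssim M\exp(-c'j^{1/(d+1)})$ for some $c'=c'(c,d)>0$. Put $k=\lceil(2L/c)^d\rceil$. If $C_0$ is large enough and $n\ge C_0L^{d+1}$, then $k\le n$ and
\begin{equation}\label{tails}
\sqrt n\,b_{\lfloor\gamma^2n/64\rfloor}\lesssim M\mathrm e^{-L},\qquad\sum_{j>k}\hat b_j\lesssim M\exp(-\tfrac c2k^{1/d})\le M\mathrm e^{-L}.
\end{equation}
Part (a) now follows from \eqref{free}.

For (b), take $L=\max\{1,\alpha\log N\}$, which is admissible when $C_1$ is large. By \eqref{tails},
\[
E_n/\sqrt N\lesssim M\delta,\qquad\delta:=(\log N)^{d/2}N^{-\alpha-\frac12}\lesssim1.
\]
Apply Theorem \ref{thm:main}(b) with $q=\lceil\delta^{-2/(2\alpha+1)}\rceil$. By \eqref{omega} and \eqref{tails}, we get $\sigma_n\lesssim M\delta^{2\alpha/(2\alpha+1)}+MN^{-\alpha}$, which proves \eqref{lograte}.

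For (c), let $k=\lceil(c^{-1}\alpha\log N)^d\rceil$, so that $k\le n$ when $C_1$ is large. Apply Lemma \ref{lem:example} with
\[
p=m\lceil n/k\rceil,\qquad\zeta=N^{-\alpha}p^{-1/2},\qquad q=\lfloor\zeta^{-2/(2\alpha+1)}\rfloor.
\]
We have $1\le p,q\le N\le R/2$ and $N\le kp\le2N$. Part (ii) of the lemma gives $a_j\lesssim(j+1)^{-\alpha-1/2}$. By part (iii), $d_0(\M_T)\le\sqrt2$, $d_k(\M_T)=0$, and
\[
d_j(\M_T)\le N^{-\alpha}\le\exp(-cj^{1/d}),\qquad1\le j<k.
\]
By part (i), $\sigma_n\gtrsim\zeta^{2\alpha/(2\alpha+1)}\gtrsim N^{-\alpha}k^{\alpha/(2\alpha+1)}$. Scaling the set by a constant multiple of $M$ finishes the proof.
\end{proof}

It remains to check \eqref{exp} for the model problem. We use the Neumann series argument that is standard for affine elliptic equations (cf.~\cite{CD}).

\begin{proposition}\label{prop:pde}
Under \eqref{affine}, the solution manifold of \eqref{pde} satisfies \eqref{exp} with
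\[
c=\log(1/\varrho),\qquad M=\varrho^{-1}\sqrt{\kappa_+/\kappa_-}\;\sigma_1.
\]
\end{proposition}
\begin{proof}
For $y\in V_T$, define $w=K_\mu y\in V_T$ by $w^0=0$ and
\[
\Big(\frac{w^j-w^{j-1}}\tau,v\Big)+(\bar\kappa(t_j)\nabla w^j,\nabla v)=-((\kappa_\mu-\bar\kappa)(t_j)\nabla y^j,\nabla v)
\]
for $v\in V$ and $1\le j\le J$. The operator $K_\mu$ is linear in $\mu$. Put $|y|^2=\tau\sum_{j=1}^J(\bar\kappa(t_j)\nabla y^j,\nabla y^j)$. Test with $v=\tau w^j$ and sum over $j$. Since $\sum_{j=1}^J(w^j-w^{j-1},w^j)\ge0$, assumption \eqref{affine} gives $|K_\mu y|\le\varrho|y|$. As $K_\mu y$ has zero initial value,
\[
\|K_\mu^qy\|_{V_T}\le\sqrt{\kappa_+/\kappa_-}\,\varrho^q\|y\|_{V_T},\qquad q\ge0.
\]
Let $\bar u$ solve \eqref{pde} with the coefficient $\bar\kappa$. Then $u_\mu=\bar u+K_\mu u_\mu$, and so
\[
u_\mu=\sum_{p<q}K_\mu^p\bar u+K_\mu^qu_\mu.
\]
The sum is a $V_T$-valued polynomial in $\mu$ of degree less than $q$. Its values lie in a fixed subspace of dimension at most $q^d$. Since $\|u_\mu\|_{V_T}\le\sigma_1$, the choice $q=\lfloor j^{1/d}\rfloor$ proves the claim.
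\end{proof}

Hence Theorem \ref{thm:log}(a) applies to \eqref{pde}, and so does (b) under its assumption on $a_j$. The implied constants do not depend on the time step, the spatial mesh, the number of modes or the POD eigenvalue ratios.

\end{document}
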